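\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathbf{e}_g}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of PAC-Bayesian Bounds for Linear Time-Invariant State-Space Systems with Sub-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
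\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC-Bayesian bound of Petreczky, Al Ahab and Leth for partially observed linear time-invariant (LTI) systems with inputs. The empirical error is a Lipschitz function of the independent noise variables, so one martingale estimate controls it, without mixing coefficients or truncation of the noise. We obtain both sub-Gaussian cases of their theorem with the constants as printed. In the bounded-noise case a square is missing from the printed constant: we give a counterexample to that version and prove the corrected one. The argument also removes a factor $\ln N$ from the rates for unbounded noise.
\end{abstract}

\section{Introduction}

A PAC-Bayesian bound compares the \emph{true error} of a model with its \emph{empirical error}, both averaged over a posterior which may be chosen after seeing the data. The standard route to such a bound needs one input: for each fixed model, an estimate on the moment generating function of the difference of the two errors, the \emph{generalization gap} \cite{alquier2021,germain2016}. For state-space models this is where the work lies. The samples are dependent, the signals may be unbounded, and a predictor started from rest has a transient.

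Petreczky, Al Ahab and Leth \cite[Theorem 3.1]{source} gave such a bound for stable LTI systems observed along one trajectory. They treat three cases: bounded noise, sub-Gaussian noise with a Lipschitz loss, and sub-Gaussian noise with the quadratic loss. Their proof introduces an auxiliary empirical error with infinite past, changes measure twice, and applies Rio's inequality for weakly dependent processes. That inequality requires bounded signals, so they also construct a second system driven by truncated noise and compare the two systems uniformly over the models. The argument takes sixteen lemmas.

\textbf{Contribution:}
We apply concentration to the noise, which is independent, instead of the signals, which are not. For a Lipschitz loss and $N$ samples, the empirical error is $O(1/N)$-Lipschitz in each noise variable, and these Lipschitz constants sum to $O(1)$. Their squares therefore sum to $O(1/N)$, which is all that a martingale argument needs, whether or not the noise is bounded. The transient then has to be estimated only in expectation. This gives one inequality from which all three cases follow. There is one lemma, which we prove, and the only concentration result we quote is Hoeffding's lemma for a single random variable.

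One part of the theorem cannot be proved as printed. Its bounded-noise case contains $G_e(\theta)+2G_{e,1}(\theta)$ where the proof in \cite{source} produces the square of this quantity, and without the square the statement is false. We prove it with the square, and indeed with the smaller constant $G_e(\theta)^2/2$. The other two cases are proved both with and without the square; see Remark~\ref{rem:printed}.

\textbf{Related work:}
The closest work is \cite{source}, and we know of no other proof of its theorem. Its method develops that of \cite{alquier2012,alquier2013} for time series and of \cite{eringis2023,eringis2024} for state-space models, based on Rio's inequality \cite{rio2000}. From \cite{source} we keep the majorization by convolutions of Markov parameters, the tail sum which measures the transient, and the clipping of the quadratic loss. Our way of summing the squared weights also occurs there, in Lemma E.17, where it is applied to the truncation remainder.

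The concentration lemma we use is not new. It is McDiarmid's martingale argument \cite{mcdiarmid1989} with a sub-Gaussian estimate for each increment, obtained by symmetrization as in Djellout, Guillin and Wu \cite{djellout2004} and Kontorovich \cite[Theorem 1]{kontorovich2014}; see also \cite{maurer2021}. Martingale decompositions have likewise been used for iterated random functions \cite{dedecker2015,alquier2019} and for linear processes \cite{chen2018}. What we add is the observation that this argument, applied directly to the finite-past empirical error, replaces both the weak-dependence and the noise-truncation parts of \cite{source}, with no loss in the constants.

\textbf{Paper Outline:}
Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:discussion} discusses the resulting rates. Appendix~\ref{app:proof} contains the proof and Appendix~\ref{app:example} the counterexample.

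\section{Problem formulation}\label{sec:problem}

\subsection{Notation and terminology}
Probability and expectation over the data are written $\bP$ and $\bE$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Integration against a probability density $\rho$ on a measurable set $\Theta\subseteq\R^{n_\theta}$ is written $E_{\theta\sim\rho}$. Given a prior density $\pi$, the set $\mathcal M_\pi$ consists of the densities of the probability measures that are absolutely continuous with respect to the prior, and $\KL(\rho\|\pi)=E_{\theta\sim\rho}\ln(\rho(\theta)/\pi(\theta))$.

\subsection{Problem formulation}
The setting is that of \cite[Section 2]{source}, without the hypotheses we do not need. The output $\y(t)\in\R^{n_y}$ is to be predicted from a signal $\w$, which is either the input $\bu(t)\in\R^{n_u}$ or the pair $[\y^T(t)\ \bu^T(t)]^T$.

\begin{assumption}[Predictors]\label{as:pred}
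The predictor with parameter $\theta\in\Theta$, started at time $t_0$, is
\[
\hat\x(t+1)=\hat A_\theta\hat\x(t)+\hat B_\theta\w(t),\quad \hat\x(t_0)=0,\qquad
\hat\y_\theta(t|t_0)=\hat C_\theta\hat\x(t)+\hat D_\theta\w(t).
\]
Its matrices are continuous in $\theta$ and its input-output map is not zero. The matrices $\hat B_\theta,\hat C_\theta,\hat D_\theta$ are bounded uniformly in $\theta$, and $\|\hat A_\theta^k\|\le M\gamma^k$ for constants $M>0$ and $\gamma\in(0,1)$.
\end{assumption}

\begin{assumption}[Data generator]\label{as:gen}
The data are the steady-state output of
\[
\x(t+1)=A_g\x(t)+K_g\e(t),\qquad
\begin{bmatrix}\y(t)\\ \bu(t)\end{bmatrix}=C_g\x(t)+\e(t),\qquad t\in\mathbb Z,
\]
where $A_g$ has spectral radius less than one. The noise $\e(t)\in\R^{n_e}$, $n_e=n_y+n_u$, is i.i.d., and
\[
\sigma\triangleq\|\e\|_{\psi_2}=\inf\{s>0:\ \bE\exp(\|\e(0)\|^2/s^2)\le2\}<\infty .
\]
\end{assumption}
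If $\sigma=0$, all signals vanish and there is nothing to prove. We assume $\sigma>0$, in which case the infimum is attained by monotone convergence.

\begin{assumption}[Loss]\label{as:loss}
The loss $\ell\ge0$ satisfies $\ell(y,y)=0$. It is either quadratic, $\ell(y,\hat y)=\|y-\hat y\|^2$, or $L_\ell$-Lipschitz for some $L_\ell>0$, meaning that
$|\ell(y,\hat y)-\ell(y',\hat y')|\le L_\ell(\|y-y'\|+\|\hat y-\hat y'\|)$.
\end{assumption}

The empirical and true errors are
\[
\Lh_N(\theta)\triangleq\frac1N\sum_{t=0}^{N-1}\ell(\y(t),\hat\y_\theta(t|0)),\qquad
\Ls(\theta)\triangleq\lim_{t_0\to-\infty}\bE\,\ell(\y(t),\hat\y_\theta(t|t_0)).
\]
The existence of the limit is checked in Appendix~\ref{app:proof}. By stationarity it does not depend on $t$.

\subsection{Constants used in the bounds}
The Markov parameters are $\alpha_g(0)=I$, $\alpha_\theta(0)=\hat D_\theta$ and, for $k\ge1$, $\alpha_g(k)=C_gA_g^{k-1}K_g$, $\alpha_\theta(k)=\hat C_\theta\hat A_\theta^{k-1}\hat B_\theta$. In terms of them,
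\begin{equation}\label{eq:conv}
\begin{bmatrix}\y(t)\\ \bu(t)\end{bmatrix}=\sum_{k\ge0}\alpha_g(k)\e(t-k),\qquad
\hat\y_\theta(t|t_0)=\sum_{k=0}^{t-t_0}\alpha_\theta(k)\w(t-k).
\end{equation}
Put $\bar\alpha(k)=\sup_\theta\|\alpha_\theta(k)\|$. All three sequences decay geometrically, so the sums
\begin{align*}
g&=\sum_k\|\alpha_g(k)\|,& a_\theta&=\sum_k\|\alpha_\theta(k)\|,& \bar a&=\sum_k\bar\alpha(k),\\
\tau_g&=\sum_k k\|\alpha_g(k)\|,& \tau_\theta&=\sum_k k\|\alpha_\theta(k)\|,& \bar\tau&=\sum_k k\bar\alpha(k)
\end{align*}
are finite. In \cite{source} the first row is written $\|\cdot\|_{\ell_1}$ and the second $\theta_\infty(\cdot)$. The remaining constants keep their names from that paper:
\begin{gather*}
G_e(\theta)=(1+a_\theta)g,\qquad G_e=(1+\bar a)g,\qquad G_{e,1}(\theta)=\tau_\theta g+\tau_g(1+a_\theta),\\
K=\min\{1,\bar a\},\qquad \bar\Psi(s)=\exp(14^2s^2\sigma^2+3s\sigma),\\
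C_{u,1}=\bar\Psi(\bar ag)+\bar\Psi(g),\qquad C_{u,2}=\frac{\bar a}{K}\bar\Psi(\bar ag)+\frac1K\bar\Psi(g).
\end{gather*}

\section{Main result}\label{sec:main}
We state the theorem with a free function $X$, so that the printed and the corrected constants can be treated together.

\begin{theorem}[Main result; cf.\ {\cite[Theorem 3.1]{source}}]\label{thm:main}
Let Assumptions \ref{as:pred}--\ref{as:loss} hold. Fix a prior density $\pi$, $\delta\in(0,1/2)$, $\epsilon\in\{-1,1\}$, $N\ge2$, $\lambda>0$ and a measurable $X:\Theta\to[0,\infty)$. Define
\begin{gather*}
\cC_{b,1}(\lambda,\theta,L,c)=\frac{\lambda Lc\sqrt{n_e}\,\tau_\theta g}{N},\qquad
\cC_{b,2}(\lambda,\theta,L,c)=\frac{\lambda^2L^2c^2n_eX(\theta)}{2N},\\
\cC_{ub,i}(\lambda,\theta,L)=\frac12\cC_{b,i}\Big(2\lambda,\theta,L,\frac{2\ln N}{gK}\Big)
+\frac{32\lambda^2L^2C_{u,1}}{N}+\frac{4\lambda LC_{u,2}\ln N}{N}.
\end{gather*}
In each of the following cases, with probability at least $1-2\delta$, every $\rho\in\mathcal M_\pi$ satisfies
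\begin{equation}\label{eq:main}
\epsilon E_{\theta\sim\rho}\big[\Ls(\theta)-\Lh_N(\theta)\big]\le
\frac1\lambda\Big(\KL(\rho\|\pi)+\ln\frac{C_\delta}{\delta}
+\frac12\sum_{i=1}^2\ln E_{\theta\sim\pi}e^{\cC_i(2\lambda,\theta)}\Big).
\end{equation}

\textbf{Bounded noise:} $\|\e(t)\|_\infty\le c_e$ and $X(\theta)\ge G_e(\theta)^2/2$. Here $C_\delta=1$ and
\[
\cC_i(\lambda,\theta)=\cC_{b,i}(\lambda,\theta,L(\theta),c_e),\qquad
L(\theta)=\begin{cases}2G_e(\theta)c_e\sqrt{n_e}&\text{if $\ell$ is quadratic},\\ L_\ell&\text{if $\ell$ is $L_\ell$-Lipschitz}.\end{cases}
\]

\textbf{Lipschitz loss:} $\ell$ is $L_\ell$-Lipschitz. Here $C_\delta=1$ and $\cC_i(\lambda,\theta)=\cC_{ub,i}(\lambda,\theta,L_\ell)$.

\textbf{Quadratic loss:} $\ell$ is quadratic. Here $C_\delta=3/2$ and
\[
\cC_i(\lambda,\theta)=\frac{\lambda L_{qd}^2\max\{0,\epsilon\}}{2N}+\cC_{ub,i}(\lambda,\theta,L_{qd}),\qquad
L_{qd}=12G_e\sigma\sqrt{\ln\frac{3N^2}{2\delta}}.
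\]
\end{theorem}

\begin{remark}[Relationship with the printed statement]\label{rem:printed}
The statement in \cite{source} takes $X$ to be $X_0(\theta)=G_e(\theta)+2G_{e,1}(\theta)$. The proof given there yields $X=X_0^2$: the square is present in Rio's inequality, as quoted in the proof of Lemma E.6, but absent from the conclusion of that lemma. Theorem~\ref{thm:main} covers $X=X_0^2$ in all three cases. It covers $X=X_0$ in the last two cases, and in the first whenever $G_e(\theta)^2\le2X_0(\theta)$ on $\Theta$. In general the first case is false for $X=X_0$, as Appendix~\ref{app:example} shows. The upper limits on $\lambda$ imposed in \cite{source} are not needed.
\end{remark}

\textbf{Intuition behind the proof:}
We center the empirical error at its own mean:
\[
\Ls-\Lh_N=(\Ls-\bE\Lh_N)+(\bE\Lh_N-\Lh_N).
\]
For a Lipschitz loss, the first term is a deterministic number of order $1/N$. The second is a centered Lipschitz function of independent variables, and is sub-Gaussian on the scale $1/\sqrt N$. One change of measure gives a bound (Theorem~\ref{thm:basic}) that is at least as strong as \eqref{eq:main}. The quadratic loss is made Lipschitz by clipping it at a level which the prediction errors are unlikely to reach.

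\textbf{Interpretation and rates:}
If we skip the final comparison with the constants $\cC_i$, the same proof gives the following.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $\ell$ be $L_\ell$-Lipschitz. With probability at least $1-\delta$, every $\rho\in\mathcal M_\pi$ satisfies
\[
\epsilon E_{\theta\sim\rho}\big[\Ls(\theta)-\Lh_N(\theta)\big]\le
\frac{2\sigma G_eL_\ell}{\sqrt N}\Big(\KL(\rho\|\pi)+\ln\frac1\delta+\frac12+\frac{\bar\tau}{\sqrt N}\Big).
\]
For the quadratic loss this holds with probability at least $1-2\delta$, after replacing $L_\ell$ by $L_{qd}$ and adding $L_{qd}^2/N$ to the right-hand side.
\end{corollary}

\section{Discussion on the bound and conclusions}\label{sec:discussion}
The proof separates the roles of the system constants. The fluctuation of the empirical error is governed by the gain $G_e(\theta)$. The memory $\tau_\theta$ of the predictor enters only through a bias of order $1/N$, and the mixing constant $G_{e,1}(\theta)$ is not needed.

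Truncation of the noise is responsible for a factor $\ln N$ in the rates of \cite{source} (Table~\ref{tab:rates}). It is also the origin of $C_{u,1}$ and $C_{u,2}$, which grow exponentially in $(\sigma G_e)^2$. Neither appears in Corollary~\ref{cor:rates}. The remaining factor $\sqrt{\ln N}$ for the quadratic loss comes from clipping, and we do not claim that it is necessary.

\begin{table}[ht]
\centering
\caption{Order of the bound on the generalization gap, for fixed $\delta$ and fixed $\KL(\rho\|\pi)$.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Scenario & \cite[Corollary 3.2]{source} & This paper\\
\midrule
Bounded noise & $1/\sqrt N$ & $1/\sqrt N$\\
Lipschitz loss & $\ln N/\sqrt N$ & $1/\sqrt N$\\
Quadratic loss & $(\ln N)^{3/2}/\sqrt N$ & $(\ln N)^{1/2}/\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We first bound the signals in terms of the noise. For $k\ge0$ put
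\[
\beta_\theta(k)=\|\alpha_g(k)\|+\sum_{j=0}^k\|\alpha_\theta(j)\|\,\|\alpha_g(k-j)\|,
\]
and put $\beta_\theta(k)=0$ for $k<0$. Define $\bar\beta$ in the same way, with $\bar\alpha(j)$ in place of $\|\alpha_\theta(j)\|$. Then $\sum_k\beta_\theta(k)=G_e(\theta)$ and $\sum_k\bar\beta(k)=G_e$. By \eqref{eq:conv} and the triangle inequality, for all $t_0\le t$,
\begin{equation}\label{eq:key}
\|\y(t)\|+\|\hat\y_\theta(t|t_0)\|\le\sum_{s\le t}\beta_\theta(t-s)\|\e(s)\|
\le\sum_{s\le t}\bar\beta(t-s)\|\e(s)\|\triangleq\z(t).
\end{equation}
The variable $\z(t)$ is square integrable. Thus the sums in \eqref{eq:conv} converge absolutely almost surely, also for $t_0=-\infty$, and the loss at time $t$ is at most $L_\ell\z(t)$ or $\z(t)^2$. By dominated convergence $\Ls(\theta)$ exists. Moreover, both errors are measurable and, almost surely, bounded in $\theta$.

Throughout, $\kappa$ denotes $2\sigma$; if $\|\e(t)\|_\infty\le c_e$, it may instead denote $c_e\sqrt{n_e}$. In either case $\bE\|\e(t)\|\le\kappa$, since $1+x\le e^x$ gives $\bE\|\e(t)\|^2\le\sigma^2$.

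\begin{theorem}\label{thm:basic}
Let Assumptions \ref{as:pred} and \ref{as:gen} hold. Suppose that both errors of the predictor $\theta$ are computed with an $L_\theta$-Lipschitz loss $\ell_\theta$, where $\ell_\theta$ and $L_\theta$ are measurable in $\theta$ and $\sup_\theta L_\theta<\infty$. Fix $\pi,\delta,\epsilon,N,\lambda$ as in Theorem~\ref{thm:main} and put
\[
\Phi(\theta)=\lambda L_\theta\kappa g\min\Big\{\frac{\tau_\theta}{N},a_\theta\Big\}+\frac{(\lambda L_\theta\kappa G_e(\theta))^2}{2N}.
\]
With probability at least $1-\delta$, every $\rho\in\mathcal M_\pi$ satisfies
\[
\epsilon E_{\theta\sim\rho}\big[\Ls(\theta)-\Lh_N(\theta)\big]\le
\frac1\lambda\Big(\KL(\rho\|\pi)+\ln\frac1\delta+\ln E_{\theta\sim\pi}e^{\Phi(\theta)}\Big).
\]
\end{theorem}

The proof uses the following form of the bounded differences inequality \cite{mcdiarmid1989,djellout2004,kontorovich2014}.

\begin{lemma}\label{lem:conc}
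Let $\xi=(\xi_1,\xi_2,\dots)$ be independent copies of $\e(0)$. Let $F$ be a measurable real function of a sequence, $c_j$-Lipschitz in its $j$th argument, with $F(\xi)$ integrable. Then
\[
\bE e^{F(\xi)-\bE F(\xi)}\le\exp\Big(\frac{\kappa^2}{2}\sum_jc_j^2\Big).
\]
\end{lemma}

\begin{proof}
First let $U=f(\xi_1)$ for a $c$-Lipschitz function $f$. We claim that
\begin{equation}\label{eq:one}
\bE e^{U-\bE U}\le e^{c^2\kappa^2/2}.
\end{equation}
We may assume $f(0)=0$, so that $|U|\le c\|\xi_1\|$. If $\kappa=c_e\sqrt{n_e}$, then $|U|\le c\kappa$, and \eqref{eq:one} is Hoeffding's lemma \cite{hoeffding1963}: $\bE e^{U-\bE U}\le e^{b^2/2}$ whenever $|U|\le b$. If $\kappa=2\sigma$, the inequality $1+x^k/k!\le e^x$ for $x\ge0$, $k\ge1$ gives $\bE\|\xi_1\|^{2k}\le k!\sigma^{2k}$. For an independent copy $U'$ of $U$ we get $\bE(U-U')^{2k}\le4^k\bE U^{2k}\le k!(c\kappa)^{2k}$. By Jensen's inequality, symmetry, and $(2k)!\ge2^k(k!)^2$,
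\[
\bE e^{U-\bE U}\le\bE e^{U-U'}=\bE\cosh(U-U')\le\sum_{k\ge0}\frac{k!(c\kappa)^{2k}}{(2k)!}\le e^{c^2\kappa^2/2}.
\]

Now let $M_j=\bE[F(\xi)\mid\xi_1,\dots,\xi_j]$. By independence, $M_j$ is obtained by integrating out $\xi_{j+1},\xi_{j+2},\dots$. So, for fixed $\xi_1,\dots,\xi_{j-1}$, it is a $c_j$-Lipschitz function of $\xi_j$ with mean $M_{j-1}$. Applying \eqref{eq:one} conditionally gives $\bE e^{M_j}\le e^{c_j^2\kappa^2/2}\,\bE e^{M_{j-1}}$. We have $M_0=\bE F(\xi)$, and $M_j\to F(\xi)$ almost surely by martingale convergence. Iteration and Fatou's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
\textbf{Fluctuation.} Fix $\theta$ and regard $\Lh_N(\theta)$ as a function of $\e(N-1),\e(N-2),\dots$. Set it to zero on the null set where one of $\z(0),\dots,\z(N-1)$ is infinite; changing one argument never leads into or out of this set. The signals are linear in the noise, so \eqref{eq:key} also applies to the difference of two noise sequences. Hence $\Lh_N(\theta)$ is Lipschitz in $\e(s)$ with constant
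\[
c_s=\frac{L_\theta}{N}\sum_{t=0}^{N-1}\beta_\theta(t-s).
\]
Each $c_s$ is at most $L_\theta G_e(\theta)/N$, and $\sum_sc_s=L_\theta G_e(\theta)$. Therefore $\sum_sc_s^2\le(L_\theta G_e(\theta))^2/N$, and Lemma~\ref{lem:conc} with $F=-\epsilon\lambda\Lh_N(\theta)$ gives
\begin{equation}\label{eq:fluct}
\ln\bE e^{\epsilon\lambda(\bE\Lh_N(\theta)-\Lh_N(\theta))}\le\frac{(\lambda L_\theta\kappa G_e(\theta))^2}{2N}.
\end{equation}

\textbf{Bias.} By \eqref{eq:conv}, $\bE\|\w(s)\|\le\kappa g$, and so for $t_0\le0\le t$,
\[
\bE\|\hat\y_\theta(t|t_0)-\hat\y_\theta(t|0)\|\le\kappa g\sum_{k>t}\|\alpha_\theta(k)\|.
\]
Use the Lipschitz property, let $t_0\to-\infty$, and average over $t=0,\dots,N-1$:
\begin{equation}\label{eq:bias}
|\Ls(\theta)-\bE\Lh_N(\theta)|\le\frac{L_\theta\kappa g}{N}\sum_k\min\{k,N\}\|\alpha_\theta(k)\|
\le L_\theta\kappa g\min\Big\{\frac{\tau_\theta}N,a_\theta\Big\}.
\end{equation}

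\textbf{Change of measure.} This step is standard \cite{alquier2021,germain2016}. Put $h=\epsilon\lambda(\Ls-\Lh_N)$. By \eqref{eq:fluct} and \eqref{eq:bias}, $\bE e^{h(\theta)}\le e^{\Phi(\theta)}$. By Tonelli's theorem and Markov's inequality, $E_{\theta\sim\pi}e^{h(\theta)}\le\delta^{-1}E_{\theta\sim\pi}e^{\Phi(\theta)}$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $\rho\in\mathcal M_\pi$ of finite divergence,
\[
E_{\theta\sim\rho}h(\theta)-\KL(\rho\|\pi)
=E_{\theta\sim\rho}\ln\frac{e^{h(\theta)}\pi(\theta)}{\rho(\theta)}
\le\ln E_{\theta\sim\pi}e^{h(\theta)}
\le\ln\frac1\delta+\ln E_{\theta\sim\pi}e^{\Phi(\theta)}.
\]
For infinite divergence the claim is trivial.
\end{proof}

Suppose that
\begin{equation}\label{eq:compare}
\Phi(\theta)\le\tfrac12\cC_1(2\lambda,\theta)+\tfrac12\cC_2(2\lambda,\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}
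Then $\ln E_{\theta\sim\pi}e^{\Phi(\theta)}\le\frac12\sum_i\ln E_{\theta\sim\pi}e^{\cC_i(2\lambda,\theta)}$ by the Cauchy--Schwarz inequality, so Theorem~\ref{thm:basic} gives \eqref{eq:main} with $C_\delta=1$ and with probability at least $1-\delta$. We verify \eqref{eq:compare} in the first two cases and reduce the third to the second.

\subsection{Proof of Theorem \ref{thm:main}: bounded noise}
Take $\kappa=c_e\sqrt{n_e}$. If $\ell$ is Lipschitz, take $\ell_\theta=\ell$. If $\ell$ is quadratic, use the clipped loss
\[
\ell^R(y,\hat y)=\min\{\|y-\hat y\|^2,R^2\},
\]
which is $2R$-Lipschitz because $r\mapsto\min\{r^2,R^2\}$ is. By \eqref{eq:key}, all prediction errors of $\theta$ have norm at most $R=\kappa G_e(\theta)$, so taking $\ell_\theta=\ell^R$ changes neither $\Ls(\theta)$ nor $\Lh_N(\theta)$. For both losses $L_\theta=L(\theta)$. Since $G_e(\theta)^2/2\le X(\theta)$,
\[
\Phi(\theta)\le\frac{\lambda L(\theta)\kappa g\tau_\theta}{N}+\frac{\lambda^2L(\theta)^2\kappa^2X(\theta)}{N}
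=\tfrac12\cC_1(2\lambda,\theta)+\tfrac12\cC_2(2\lambda,\theta),
\]
which is \eqref{eq:compare}.\qed

\subsection{Proof of Theorem \ref{thm:main}: Lipschitz loss}\label{app:lip}
Take $\kappa=2\sigma$ and $L_\theta=L=L_\ell$. For the right-hand side of \eqref{eq:compare}, discard the nonnegative term containing $X$ and use $n_e\ge1$ and $4\ln N\ge1$. The two sides then satisfy
\begin{align*}
\Phi(\theta)&\le\frac{2\lambda L}{N}\,\sigma g\min\{\tau_\theta,N\bar a\}+\frac{2\lambda^2L^2}{N}(\sigma G_e)^2,\\
\frac12\sum_{i=1}^2\cC_{ub,i}(2\lambda,\theta,L)&\ge\frac{2\lambda L}{N}\Big(\frac{\tau_\theta\ln N}{K}+C_{u,2}\Big)+\frac{2\lambda^2L^2}{N}C_{u,1}.
\end{align*}
We compare them term by term. As $\bar\Psi(s)\ge2(s\sigma)^2$,
\[
(\sigma G_e)^2\le2(\sigma g)^2+2(\sigma g\bar a)^2\le C_{u,1}.
\]
For the terms linear in $\lambda$, put $x=\sigma g\bar a$ and recall that $K\le\bar a$. If $x\le\ln N$, then $\sigma g\tau_\theta\le\tau_\theta\ln N/K$. If $x>\ln N$, then
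\[
\sigma gN\bar a=Nx\le e^{2x}\le\bar\Psi(\bar ag)\le C_{u,2}.
\]
This proves \eqref{eq:compare}.\qed

\subsection{Proof of Theorem \ref{thm:main}: quadratic loss}
Put $S=\sigma G_e$ and $R=L_{qd}/2$, and let $\Ls^R,\Lh_N^R$ be the errors for the $L_{qd}$-Lipschitz loss $\ell^R$. The variable $\z(t)/S$ is a convex combination of the variables $\|\e(s)\|/\sigma$. Jensen's inequality therefore gives $\bE e^{\z(t)^2/S^2}\le2$, and hence $\bP(\z(t)^2>v)\le2e^{-v/S^2}$. Also $R^2\ge S^2\ln(2N/\delta)$ for $N\ge2$, that is, $2e^{-R^2/S^2}\le\delta/N$.

By a union bound, $\max_{0\le t<N}\z(t)\le R$ with probability at least $1-\delta$. On that event $\Lh_N=\Lh_N^R$ on all of $\Theta$, by \eqref{eq:key}. For the true errors, \eqref{eq:key} gives
\[
0\le\Ls(\theta)-\Ls^R(\theta)\le\bE\max\{\z(0)^2-R^2,0\}
\le\int_{R^2}^\infty2e^{-v/S^2}dv\le\frac{S^2\delta}{N}\le\frac{L_{qd}^2}{N}.
\]
So, with probability at least $1-\delta$, for all $\theta$,
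\begin{equation}\label{eq:clip}
\epsilon\big(\Ls(\theta)-\Lh_N(\theta)\big)\le\epsilon\big(\Ls^R(\theta)-\Lh_N^R(\theta)\big)+\frac{L_{qd}^2\max\{0,\epsilon\}}{N}.
\end{equation}
Average over $\rho$ and apply the Lipschitz case to $\ell^R$; as proved above, it fails with probability at most $\delta$. The last term of \eqref{eq:clip} is exactly what the first summands of $\cC_1$ and $\cC_2$ contribute to \eqref{eq:main}. Since $C_\delta\ge1$, inequality \eqref{eq:main} holds with probability at least $1-2\delta$.\qed

\subsection{Proof of Corollary \ref{cor:rates}}
Apply Theorem~\ref{thm:basic} with $\kappa=2\sigma$ and $\lambda=\sqrt N/(2\sigma G_eL_\ell)$. Since $g\le G_e$, we have $\Phi(\theta)\le\bar\tau/\sqrt N+1/2$. For the quadratic loss, apply this to $\ell^R$ with $R=L_{qd}/2$ and use \eqref{eq:clip}.\qed

\section{A counterexample to the printed bounded-noise constant}\label{app:example}
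Let $\e(t)=[\mathbf e_1(t)\ \mathbf e_2(t)]^T$ be uniform on $\{-1,0,1\}^2$, so that $c_e=1$ and $n_e=2$. For $m>2$ take $A_g=0$, $K_g=[0\ \ 1]$ and $C_g=[m\ \ 0]^T$. Then
\[
\y(t)=m\,\mathbf e_2(t-1)+\mathbf e_1(t),\qquad\bu(t)=\mathbf e_2(t).
\]
Take $\w=\bu$, the predictors $\hat\y_\theta(t|t_0)=\theta\bu(t)$ with $\theta\in[1/2,1]$, and the $1$-Lipschitz loss $|y-\hat y|$. All hypotheses of \cite[Theorem 3.1]{source} hold, including the stability of $A_g-K_gC_g=0$. We have $g=1+m$, $\tau_g=m$, $a_\theta=\theta$ and $\tau_\theta=0$, so
\[
X_0(\theta)=(1+\theta)(1+3m)\le6m+2.
\]

Let $N=2$, $\delta=1/20$, $\epsilon=1$, and let $\rho=\pi$ be uniform. The prediction error differs from $m\,\mathbf e_2(t-1)$ by at most $2$, so $\Ls(\theta)\ge\frac23(m-2)$. The event $\mathbf e_2(-1)=\mathbf e_2(0)=0$ has probability $1/9>2\delta$, and on it $\Lh_2(\theta)\le2$ for all $\theta$. On this event the left-hand side of \eqref{eq:main} is therefore at least $\frac23(m-5)$.

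Now suppose $X(\theta)\le B$ for a constant $B>0$, and choose $\lambda=B^{-1/2}$. In the bounded-noise case the right-hand side of \eqref{eq:main} is at most
\[
\lambda^{-1}\ln20+\lambda B<4\sqrt B.
\]
The bound can thus hold only if $B\ge(m-5)^2/36$ for $m\ge5$. For $X=X_0$ and $m=400$ we may take $B=2402$, whereas $(m-5)^2/36>4334$. Hence the printed statement is false. Since $G_e=2(1+m)$, letting $m\to\infty$ also shows that the quadratic dependence of $X$ on the gain in Theorem~\ref{thm:main} cannot be lowered.

\end{document}
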